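\documentclass[10pt,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{Correct Signs Are Not Enough: The Critical Learning Rate under Perfect Sign and Norm Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
SignGuard protects federated learning by screening the signs and norms of gradients. We determine what these two checks could guarantee if they were perfect. Every update must have exactly the sign vector and exactly the Euclidean norm of the true gradient, and an attacker chooses the rest. For $L$-smooth, $\mu$-strongly convex losses in a large dimension $d$, the largest constant learning rate that always keeps training bounded is
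\[
L^{-1}\,(d\Lambda^{d})^{-\Theta(1)},\qquad \Lambda=1+\big(\sqrt{L/\mu}-1\big)^2,
\]
with absolute constants in the exponent. It is positive, but exponentially small in $d$ for every fixed condition number above one. Divergence is produced by a new \emph{ratchet} attack, which also succeeds with high probability on Gaussian least squares with proportionally many samples. If the true gradient makes up a share $h$ of each update, then at a fixed condition number above one the critical rate is polynomially related to $\max\{h,e^{-d}\}$. A constant benign share therefore stops the attack. We also give an example, with arbitrarily small heterogeneity, in which a Byzantine minority takes over the trusted set of fixed-bandwidth SignGuard and causes divergence although every trusted gradient has the correct signs and norm.
\end{abstract}

\section{Introduction}

A federated learning server has to combine gradients from clients, some of which may be Byzantine \cite{krum}. Attacks such as \emph{Little is Enough} (LIE) \cite{lie} and Min-Max \cite{minmax} stay close to the benign gradients, so tests based on distance can miss them. Xu, Huang, Song and Lan \cite{signguard} traced the damage done by LIE to the signs it reverses in the aggregated gradient. Their defense, SignGuard, combines a filter on sign statistics with a filter on norms. They prove convergence to an error floor at learning rates of order $1/L$, under the assumption that the gradients passing these filters cause only a bounded bias. They leave adaptive attacks and better filters as open problems.

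This paper asks how far better sign and norm filters could go. We take both filters to their limit. An oracle compares \emph{every} sign of the update with that of the true gradient, and it requires the two norms to be equal. LIE, sign flipping and scaling cannot reverse a single coordinate under this test, and every accepted update is a descent direction.

A descent step of finite length can still overshoot, which raises the loss by a second-order amount. The question is whether these small gains can be accumulated. We show that they can be amplified geometrically. One group of coordinates is made to oscillate, and through the Hessian it pushes a second group uphill. The second group then drives a third with a larger amplitude, and so on. We also show that this mechanism is optimal up to a constant in the exponent.

To our knowledge, the stability threshold of sign-correct updates had not been determined before. The contributions are as follows.
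\begin{itemize}
\item We prove that sign and norm verification keeps every smooth, strongly convex loss bounded when $L\eta\le\Lambda^{-d/2}/(2d)$, whatever the number of attackers (Theorem~\ref{thm:safe}).
\item For large $d$ we construct quadratics on which verified updates diverge whenever $L\eta\ge(d\Lambda^d)^{-c}$, where $c>0$ is absolute (Theorem~\ref{thm:attack}). For example, with condition number $16$ and $6401$ parameters, every $\eta\ge10^{-26}/L$ is unsafe.
\item At a fixed condition number above one, the attack needs only $O(\log(1/L\eta))$ coordinates and has a doubling time polynomial in $1/L\eta$. It also tolerates a benign share that is polynomially small in $L\eta$ (Theorem~\ref{thm:share}).
\item We show that the exponential threshold is typical for Gaussian least squares (Theorem~\ref{thm:ls}), and that a Byzantine minority can run the attack through SignGuard with a fixed clustering bandwidth (Corollary~\ref{cor:sg}).
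\end{itemize}

\section{Background and Related Work}

\subsection{Signs in Attacks and Defenses}
Signs are aggregated directly in signSGD \cite{signsgd}, and the robustness of one-bit aggregation is analyzed in \cite{paz}. They serve as evidence of poisoning in SignGuard \cite{signguard} and TESSERACT \cite{tesseract}. FLTrust \cite{fltrust} compares directions and norms with a reference gradient held by the server. Outside the Byzantine setting, cautious optimizers \cite{cautious} discard the coordinates of an update whose signs disagree with the gradient.

Successful attacks on SignGuard have been reported experimentally, for instance in \cite{xfed}. Such results concern the particular statistics that it computes, and leave open whether more accurate sign information would be enough. HiDRA \cite{hidra} provably creates a bias of order $\sqrt d$ against chunked spectral filters. That is an effect within one round, whereas ours builds up over many rounds.

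\subsection{Existing Stability Results}
The analyses of adversarially perturbed gradients in \cite{gaucher,sangsiri} constrain the Euclidean size of the error. A verified update can be almost orthogonal to the gradient, so these constraints do not capture it. The counterexamples for Adam \cite{reddi} and signSGD \cite{ef} show that specific algorithms fail to converge.

The closest mathematical work concerns bounded iterations. It includes the perceptron boundedness theorem of Block and Levin \cite{block}, its quantitative extension by Amaldi and Hauser \cite{amaldi}, and results on products of projections \cite{meshulam,bauschke}. For a quadratic loss and bounded steps in one coordinate at a time, a linear change of variables turns our iteration into a relaxation method of this type. Qualitative boundedness in that case should be credited to this line of work. Theorem~\ref{thm:safe} allows non-quadratic losses and simultaneous moves in all coordinates. Its bound depends only on the dimension and the condition number, and Theorem~\ref{thm:attack} matches it.

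Our construction uses a matrix of small norm whose entrywise absolute value is large. The same gap governs the divergence of asynchronous linear iterations in the work of Chazan and Miranker \cite{chazan}. There the updates use outdated iterates, while here every sign is correct at the current iterate.

\section{Rethinking of Sign Correctness}

Let $\cF$ be the class of $\mu$-strongly convex functions $F:\R^d\to\R$ with $L$-Lipschitz gradient, where $0<\mu\le L$. Write $F^*=\min F$, $\chi=L/\mu$ and $\Lambda=1+(\sqrt\chi-1)^2$. Vector norms are Euclidean and matrix norms are spectral.

\begin{definition}
\textbf{(Verified Gradient)} A vector $g$ is \emph{verified at $x$} if $\sign(g_j)=\sign(\partial_jF(x))\in\{-1,0,1\}$ for all $j$, and $\|g\|=\|\nabla F(x)\|$.
\end{definition}

Away from the minimizer, a verified vector makes an acute angle with the gradient. The following elementary facts show that this alone decides nothing.

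\begin{proposition}\label{prop:angle}
Let $F\in\cF$, $d\ge2$ and $\nabla F(x)\neq0$.
\begin{enumerate}
\item If $\|g\|\le\|\nabla F(x)\|$, $\langle g,\nabla F(x)\rangle\ge h\|\nabla F(x)\|^2$ and $0<L\eta\le2h$, then $F(x-\eta g)\le F(x)$.
\item For every $\eta>0$, some $g$ with $\|g\|=\|\nabla F(x)\|$ and $\langle g,\nabla F(x)\rangle>0$ satisfies
$F(x-\eta g)-F^*\ge(1+\mu^2\eta^2/2)(F(x)-F^*)$.
\end{enumerate}
\end{proposition}
\begin{proof}
The first claim is the smoothness inequality. For the second, choose $0<\langle g,\nabla F(x)\rangle\le\eta\mu\|\nabla F(x)\|^2/4$. By strong convexity, $F$ rises by at least $\mu\eta^2\|\nabla F(x)\|^2/4\ge\mu^2\eta^2(F(x)-F^*)/2$.
\end{proof}

An angle bounded away from $90^\circ$ thus gives a dimension-free learning rate, while a merely acute angle gives none. Sign verification lies between these cases.

\vspace{1ex}
\noindent\textbf{New Ratchet Attack.} Let $F(x)=\frac12\|Ux\|^2$ with $U$ upper triangular, and put $y=Ux$. Then
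\begin{equation}\label{eq:partial}
\partial_kF(x)=U_{kk}y_k+\sum_{j<k}U_{jk}y_j .
\end{equation}
Moving $x_1,\dots,x_{k-1}$ does not change $y_k$. Suppose the attacker can place each earlier $y_j$ anywhere in $[-a_j,a_j]$. It can then choose the sign of \eqref{eq:partial} as long as $U_{kk}|y_k|<\sum_{j<k}|U_{jk}|a_j$, and so it gains control of $y_k$ on a new interval. These intervals grow according to the \emph{absolute values} of the entries of $U$. They can grow exponentially even when $U$ is well conditioned.

\section{Our Verification Framework}

\subsection{System Overview and Problem Setup}
\noindent\textbf{Threat Model.} As in \cite{signguard}, the attacker sees the model and the benign gradients. We also let it know the loss. Training follows
\begin{equation}\label{eq:train}
x_{t+1}=x_t-\eta\big(h\nabla F(x_t)+(1-h)g_t\big),
\end{equation}
where the attacker picks any $g_t$ verified at $x_t$. The number $h\in[0,1)$ is the \emph{benign share}.

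\vspace{1ex}
\noindent\textbf{Defender's Capability.} The case $h=0$ describes a defense whose only guarantee is that its output is verified. For instance, the server may audit the mean of all messages. One Byzantine client can give that mean any value \cite{krum}, which is also the principle of the ByzMean attack \cite{signguard}. The case $h>0$ describes a server that verifies each message and averages them, when a fraction $h$ of the messages are exact gradients.

\vspace{1ex}
\noindent\textbf{Defense Goal.} We ask only that training stay bounded. This weak goal makes the impossibility results stronger.

\begin{definition}
\textbf{(Critical Rate)} Let $\lambda^*(d,\chi,h)$ be the supremum of all $\lambda$ such that every trajectory of \eqref{eq:train} is bounded, for every $F\in\cF$ and every $\eta\in(0,\lambda/L]$.
\end{definition}

We call $x_0$ \emph{generic} if no entry of $\nabla F(x_0)$ is zero. For a quadratic in $\cF$, almost every point is generic. Multiplying $F$ by a positive constant and dividing $\eta$ by it preserves the trajectories, so we may normalize $\mu=1$.

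\subsection{Our Proposed Attack}
The attack first plans a path that may climb a gentle slope. It then realizes this path by overshooting. Let $Q(u)=\frac12u^\top Au$ on $\R^p$, with $I\preceq A\preceq\chi I$.

\begin{definition}
\textbf{(Paths and Reach)} A \emph{$\gamma$-move} goes from $u$ to $u'=u+s\ell e_k$, where $s=\pm1$, $\ell>0$ and $s\,\partial_kQ(u')\le\gamma$. Its \emph{cost} is $1+\ell/\gamma$. A \emph{$\gamma$-path} is a finite sequence of such moves, and its cost is the sum of their costs. The matrix $A$ has \emph{reach} $K$ if some target $v$ with $\|v\|\ge K$ can be reached from every point by a $1$-path.
\end{definition}

By convexity, the slope is at most $\gamma$ along the whole of a $\gamma$-move. Multiplying a $1$-path by $\pm\gamma$ gives a $\gamma$-path of the same cost.

Let $A=U^\top U$ be the Cholesky factorization, and put $y=Uu$. Fix positive amplitudes $a_1,\dots,a_p$ with
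\begin{equation}\label{eq:amp}
2U_{kk}a_k\le\gamma+\sum_{j<k}|U_{jk}|a_j\qquad(1\le k\le p).
\end{equation}

\begin{algorithm}[h]
\caption{$\mathrm{Ratchet}_k(z_1,\dots,z_k)$: set $y_j=z_j$ for $j\le k$, moving only $u_1,\dots,u_k$}\label{alg}
\begin{algorithmic}[1]
\State \textbf{if} $k=0$ \textbf{then return}
\While{$y_k\ne z_k$}
\State $s\gets\sign(z_k-y_k)$
\State Call $\mathrm{Ratchet}_{k-1}$ with targets $-s\,\sign(U_{jk})\,a_j$, $j<k$
\State $u_k\gets u_k+s\ell$, where $\ell=\min\{|z_k-y_k|/U_{kk},\ U_{kk}a_k/A_{kk}\}$
\EndWhile
\State Call $\mathrm{Ratchet}_{k-1}(z_1,\dots,z_{k-1})$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:ratchet}
Assume \eqref{eq:amp} and $|z_k|\le a_k$ for all $k$. From any start, $\mathrm{Ratchet}_p(z)$ produces a $\gamma$-path to $U^{-1}z$. If also $a_1\le\dots\le a_p\le Y$ and initially $\|y\|_\infty\le Y$, then the cost is at most $(13\chi)^pY/a_1$.
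\end{lemma}
\begin{proof}
See Appendix~\ref{app:ratchet}.
\end{proof}

The length of a real step is proportional to the gradient norm. The attacker therefore keeps one block of coordinates far from the optimum, and uses the resulting step length to drive a second block even farther. It then exchanges the two blocks. A spare coordinate absorbs the unused part of the norm.

\begin{lemma}\label{lem:diverge}
Let $F(x)=\frac12x^\top Ax$ with $I\preceq A\preceq\chi I$. Partition the coordinates into nonempty sets $\cI_1,\cI_2,\cJ$, and assume $A_{ij}=0$ for $i\in\cI_1\cup\cI_2$ and $j\in\cJ$. Suppose that the principal submatrices on $\cI_1$ and $\cI_2$ both have reach $K$, and that $\eta K\ge36$.
\begin{enumerate}
\item For $h=0$ and every generic $x_0$, the attacker can force $\|x_t\|\to\infty$, with $x_t\neq0$ for all $t$.
\item Suppose also that each of the two targets can be reached at cost at most $T\ge1$ from every point of norm at most $24\chi/\eta$, and that $\eta\le2$. Then the same holds for every $h\le(12\chi T)^{-2}$, and $\|x_t\|\ge c(x_0)\,2^{t/(2T)}$ for some $c(x_0)>0$.
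\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:diverge}.
\end{proof}

\subsection{Stability Analysis}
The first theorem limits every sign-correct attack. It also covers a verifier that ignores gradient entries of size at most $\tau$.

\begin{theorem}\label{thm:safe}
Let $F\in\cF$ and $x_{t+1}=x_t+\Delta_t$.
\begin{enumerate}
\item Let $\rho,\tau\ge0$. Suppose that $\|\Delta_t\|\le\rho$, and that $\Delta_{t,j}\,\partial_jF(x_t)\le0$ whenever $|\partial_jF(x_t)|>\tau$. Then for all $t$,
\[
F(x_t)\le F(x_0)+\frac{(\tau+L\rho)^2}{2\mu}\,d^2\Lambda^{d-1}.
\]
\item If $L\eta\le\Lambda^{-d/2}/(2d)$, then every trajectory of \eqref{eq:train}, for any $h$, satisfies $F(x_t)-F^*\le2(F(x_0)-F^*)$ for all $t$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:safe}.
\end{proof}

The exponential factor is necessary, both for large condition numbers and for condition numbers close to one.

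\begin{theorem}\label{thm:attack}
There are absolute constants $c>0$ and $d_0$ with the following property. For all $d\ge d_0$ and $0<\mu\le L$, there is a quadratic $F\in\cF$ such that, for $h=0$, every $\eta$ with $L\eta\ge(d\Lambda^d)^{-c}$ and every generic $x_0$, the attacker can force $\|x_t\|\to\infty$. Consequently,
\[
\frac{1}{2d\,\Lambda^{d/2}}\ \le\ \lambda^*(d,\chi,0)\ \le\ \frac1{(d\Lambda^d)^{c}} .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:attack}.
\end{proof}

\begin{remark}
As $\chi\to1$ we have $\ln\Lambda\sim(\chi-1)^2/4$. The critical rate is therefore at least inverse polynomial in $d$ exactly when $\chi=1+O(\sqrt{\log d/d})$. For $\chi\ge2$ it is $\chi^{-\Theta(d)}$.
\end{remark}

The next theorem bounds the resources that the attack needs, and measures the effect of benign gradients.

\begin{theorem}\label{thm:share}
For each $\chi>1$ there is a constant $C=C(\chi)$ such that the following holds. Let $\lambda=L\eta\in(0,1]$, $d\ge C\ln(2/\lambda)$ and $h\le(\lambda/2)^C$. Then there is a quadratic $F\in\cF$, minimized at $0$, on which the attacker can force
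\[
\|x_t\|\ge c(x_0)\,2^{\,t(\lambda/2)^C}
\]
from every generic $x_0$, where $c(x_0)>0$. Consequently, for all $d\ge2$ and $h\in[0,1)$,
\[
\max\Big\{2h,\ \frac{1}{2d\,\Lambda^{d/2}}\Big\}\le\lambda^*(d,\chi,h)\le4\max\{h,e^{-d}\}^{1/C}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:share}.
\end{proof}

\begin{remark}
If $\tau>0$, shorter steps do not remove the exponential factor in Theorem~\ref{thm:safe}(1). A $\tau$-path can be cut into steps of any length $\rho>0$, and all these steps satisfy its hypothesis. With $\mu=1$, a matrix of reach $K$ therefore lets the loss climb from $F^*$ to at least $F^*+\tau^2K^2/2$. For fixed $\chi>1$, the reach in \eqref{eq:reach} below is exponential in the dimension.
\end{remark}

\section{Results on Concrete Systems}

\subsection{Least Squares with Gaussian Features}
The matrix behind Theorem~\ref{thm:attack} is specially designed, but ordinary regression has the same weakness. Draw $N+1$ independent standard Gaussian feature vectors in $\R^{d-1}$, subtract their sample mean, and call the results $\xi_i$. For arbitrary labels $\ell_i$, regression with an intercept $x_d$ has the loss
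\begin{equation}\label{eq:ls}
F(x)=\frac1{2N}\sum_{i=1}^{N+1}\big(\langle\xi_i,(x_1,\dots,x_{d-1})\rangle+x_d-\ell_i\big)^2 .
\end{equation}

\begin{theorem}\label{thm:ls}
For each $\Gamma\ge2$ there are $c,C,d_0>0$ such that, if $d\ge d_0$ and $2d\le N\le\Gamma d$, then the following holds for \eqref{eq:ls} and $h=0$ with probability at least $1-e^{-cd}$. For every $\eta\ge e^{-cd}$, the attacker can force $\|x_t\|\to\infty$ from every generic start. For every $\eta\le e^{-Cd}$, all trajectories are bounded.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ls}. The constant $c$ obtained there is very small, so this is an asymptotic statement.
\end{proof}

\subsection{SignGuard with a Byzantine Minority}
Plain SignGuard \cite[Algorithm 2]{signguard}, with its default parameters, works as follows. It samples $10\%$ of the coordinates and computes the proportions of positive, zero and negative entries of each message on them. It clusters these triples by Mean-Shift. It trusts the members of the largest cluster whose norms lie in $[0.1M,3M]$, where $M$ is the median norm. It clips the trusted messages at $M$ and averages them. The kernel and bandwidth are not specified there. We take the flat kernel with a fixed bandwidth in $(0,1]$.

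\begin{corollary}\label{cor:sg}
Let $m$ of $n$ clients be Byzantine, with $n/3<m<n/2$ and $n-m$ even. Let $d,\mu,L,\eta$ be as in Theorem~\ref{thm:attack}, and let $\kappa>0$ be arbitrary. There are $\mu$-strongly convex, $L$-smooth quadratic local losses on $\R^{1000d}$, whose gradients are everywhere within $\kappa$ of the global gradient, and there is a starting point with the following property. The benign clients send exact local gradients, every message that SignGuard trusts is verified for the global loss, and training diverges.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:sg}.
\end{proof}

\begin{remark}
It is clear that a captured cluster can do harm. The content of the corollary is that it can do so while passing a perfect audit of its signs and norms. There is no conflict with \cite[Theorem 1]{signguard}, because the bounded-bias condition \cite[Assumption 2]{signguard} fails in this example. That condition cannot be deduced from the signs and norms of the trusted gradients, however accurately they are checked.
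\end{remark}

\section{Conclusion and Future Work}
Perfect sign and norm verification does keep smooth, strongly convex training bounded. When it is the only guarantee, the learning rate must in the worst case be $(d\Lambda^d)^{-\Theta(1)}/L$. Rates of order $1/L$ need an additional guarantee, such as a constant benign share or a cosine with the true gradient that is bounded away from zero.

The exact constants in the exponents of Theorems~\ref{thm:attack} and~\ref{thm:share} remain open. Our analysis covers constant learning rates without momentum and an attacker who knows the loss. We have not tested the attack on neural networks.

\appendices

\section{Proof of Lemma~\ref{lem:ratchet}}\label{app:ratchet}
The singular values of $U$ lie in $[1,\sqrt\chi]$, and hence so do its eigenvalues $U_{kk}$. Also $A_{kk}=\sum_{j\le k}U_{jk}^2\le\chi$.

\emph{Correctness.} We use induction on $k$. Calls to $\mathrm{Ratchet}_{k-1}$ leave $y_k$ unchanged. Inside the loop, $sy_k\le sz_k\le a_k$. So just before line 5, \eqref{eq:partial} and \eqref{eq:amp} give
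\[
s\,\partial_kQ=U_{kk}\,sy_k-\sum_{j<k}|U_{jk}|a_j\le\gamma-U_{kk}a_k .
\]
The move raises this slope by $A_{kk}\ell\le U_{kk}a_k$, so it is a $\gamma$-move. Every move but the last brings $y_k$ closer to $z_k$ by $U_{kk}^2a_k/A_{kk}\ge a_k/\chi$. The loop therefore ends, and the final call sets the remaining coordinates.

\emph{Cost.} We show by induction that $\mathrm{Ratchet}_k$ costs at most $(13\chi)^kY/a_1$ whenever $Y\ge a_k$ and initially $|y_j|\le Y$ for $j\le k$. The loop runs at most $\lceil2Y\chi/a_k\rceil\le3\chi Y/a_k$ times. Since $\ell\le a_k$ and $a_1\le\gamma$, each move in line 5 costs at most $2a_k/a_1$. For $j<k$, that move changes $y_j$ by at most $|U_{jk}|U_{kk}a_k/A_{kk}\le a_k/2$. Hence every recursive call after the first starts with $|y_j|\le2a_k$ for $j<k$. With $D=(13\chi)^{k-1}\ge1$, the total cost is at most
\[
\frac{DY}{a_1}+\frac{3\chi Y}{a_k}\Big(\frac{2a_k}{a_1}+\frac{2Da_k}{a_1}\Big)\le\frac{13\chi DY}{a_1}.
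\]
This completes the induction. \hfill$\square$

\section{Proof of Lemma~\ref{lem:diverge}}\label{app:diverge}
If $\eta>2$, the choice $g_t=\nabla F(x_t)$ gives $\|x_{t+1}\|\ge(\eta-1)\|x_t\|$, which proves part 1. So let $\eta\le2$. We prove both parts together, noting that $h\le1/2$ in each. Put $\cI=\cI_1\cup\cI_2$. Partial derivatives with an index in $\cI$ depend only on $x_{\cI}$.

\emph{Plan of a phase.} A phase starts at a generic point $x$. Let $r=\max\{\|x_{\cI_1}\|,\|x_{\cI_2}\|\}$, which is positive by genericity. Say the maximum is attained on $\cI_1$. Set
\[
\gamma=\eta r/12,\qquad\rho=3\gamma\le r/2,\qquad\varepsilon=\gamma/\chi\le r/6 .
\]
Freeze the coordinates outside $\cI_2$, and let $m$ be the minimizer of $F$ over $\cI_2$. Let $v$ be the target of that block. One of $m\pm\gamma v$ has norm at least $\gamma K\ge3r$. Fix a $\gamma$-path in the coordinates $\cI_2$ that leads to it.

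The attacker keeps a nominal point $\bar x\in\R^{\cI}$, initially $x_{\cI}$, and changes it only on $\cI_2$. We will maintain the invariant
\begin{equation}\label{eq:inv}
x_t\text{ is generic},\qquad\|(x_t)_{\cI}-\bar x\|\le\varepsilon .
\end{equation}
It has two consequences. First, $G_t:=\|\nabla F(x_t)\|\ge\|x_t\|\ge r/2$, so $\eta(1-h)G_t\ge\rho$. Second, $|\partial_kF(x_t)-\partial_kF(\bar x)|\le\gamma$ for $k\in\cI$.

\emph{Following one move.} In each round we change one coordinate $\bar x_k$ by some $\delta$ with $|\delta|\le\rho$ and $\delta\,\partial_kF(x_t)<0$. Consider a $\gamma$-move of length $\ell$ that raises coordinate $k$ to the value $z$. A move that lowers it is symmetric.
\begin{itemize}
\item If $\partial_kF(x_t)<0$, raise $\bar x_k$ by $\min\{\rho,z-\bar x_k\}$.
\item If $\partial_kF(x_t)>0$, then $\partial_kF(\bar x)>-\gamma$. The nominal derivative at $z$ is at most $\gamma$ and $A_{kk}\ge1$, so $0<z-\bar x_k<2\gamma$. Lower $\bar x_k$ to $z-3\gamma$. There the nominal derivative is at most $-2\gamma$, so the actual derivative is negative. The next round raises $\bar x_k$ to $z$.
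\end{itemize}
The move takes at most $\ell/\rho+2$ rounds, which is at most twice its cost.

\emph{Choosing the message.} Fix $j\in\cJ$. Given the planned change $\delta$, put $\alpha=-\delta/(\eta(1-h))$, so that $|\alpha|\le G_t$. Define
\[
g^\circ=\alpha e_k+\sign(\partial_jF(x_t))\sqrt{G_t^2-\alpha^2}\;e_j .
\]
Since $x_t$ is generic, the verified vectors form the intersection of an open orthant with the sphere of radius $G_t$. The vector $g^\circ$ lies in the closure of this set. The messages that would make $x_{t+1}$ non-generic lie in $d$ affine hyperplanes, and these cannot cover a nonempty open subset of the sphere. So there is a verified $g_t$, arbitrarily close to $g^\circ$, for which $x_{t+1}$ is generic. Choose these vectors so that $\sum_t\eta\|g_t-g^\circ\|\le\varepsilon/2$ over the phase. For $h=0$ this proves \eqref{eq:inv}.

\emph{Benign drift.} In part 2, the phase starts with $\|x_{\cI_2}-m\|\le\|\nabla_{\cI_2}F(x)\|\le2\chi r=\gamma\cdot24\chi/\eta$. We may therefore choose a path of cost at most $T$. As long as \eqref{eq:inv} holds, the phase lasts at most $2T$ rounds, and
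\[
\|(x_t)_{\cI}\|\le\sqrt2\,r+2T\rho+\varepsilon\le3Tr .
\]
The terms $\eta h\nabla F(x_t)$ then displace the coordinates $\cI$ by at most
\[
2T\cdot\eta h\chi\cdot3Tr\le\frac{\eta r}{24\chi}=\frac\varepsilon2
\]
in total. Induction over the rounds gives \eqref{eq:inv}.

\emph{Conclusion.} The phase ends at a generic point with $\|x_{\cI_2}\|\ge3r-\varepsilon\ge2r$. Thus $r$ at least doubles from one phase to the next, and $\|x_t\|\ge r/2$ throughout each phase. Every phase is finite, and in part 2 it lasts at most $2T$ rounds. Both claims follow. \hfill$\square$

\section{Proof of Theorem~\ref{thm:safe}}\label{app:safe}
For $S\subseteq\{1,\dots,d\}$, let $F_S(x)$ be the minimum of $F$ over the points that agree with $x$ outside $S$. Let $y$ attain this minimum, so that $\nabla F(y)$ vanishes on $S$. For every $x'$ and every $j\notin S$, we claim that
\begin{align}
F_S(x')&\ge F_S(x)+\langle\nabla F(y),x'-x\rangle,\label{eq:a}\\
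F_S(x)-F_{S\cup\{j\}}(x)&\le(\partial_jF(y))^2/(2\mu),\label{eq:b}\\
|\partial_jF(x)-\partial_jF(y)|&\le(\sqrt L-\sqrt\mu)\sqrt{2(F(x)-F_S(x))}.\label{eq:c}
\end{align}
Convexity at $y$ gives \eqref{eq:a}, and strong convexity at $y$ gives \eqref{eq:b}.

For \eqref{eq:c}, put $u=x-y$ and $p=\nabla F(x)-\nabla F(y)-\mu u$. The vector $u$ is supported on $S$. Hence $\langle\nabla F(y),u\rangle=0$, and the left side of \eqref{eq:c} is $|p_j|$. If $u=0$ or $L=\mu$, then $p=0$. Otherwise we use that $F-\frac\mu2\|\cdot\|^2$ is convex and $(L-\mu)$-smooth. The standard interpolation and co-coercivity inequalities for such functions (see \cite{taylor}) give
\[
2(F(x)-F(y))\ge\mu\|u\|^2+\frac{\|p\|^2}{L-\mu},\qquad\langle p,u\rangle\ge\frac{\|p\|^2}{L-\mu}.
\]
Define $a\ge0$ by $\|p\|^2=a(L-\mu)\|u\|^2$. Since $e_j\perp u$,
\[
p_j^2\le\|p\|^2-\frac{\langle p,u\rangle^2}{\|u\|^2}\le a(L-\mu-a)\|u\|^2,\qquad 2(F(x)-F(y))\ge(\mu+a)\|u\|^2 .
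\]
Now \eqref{eq:c} follows from the identity
\[
(\sqrt L-\sqrt\mu)^2(\mu+a)-a(L-\mu-a)=\big(a-\sqrt\mu(\sqrt L-\sqrt\mu)\big)^2 .
\]

\emph{Part 1.} Put $\gamma=\tau+L\rho$ and $\theta=\sqrt\chi-1$, so that $\Lambda=1+\theta^2$. Define $\omega_0=0$ and $\omega_{s+1}=\sqrt\Lambda\,\omega_s+\gamma$. Then
\[
\omega_{s+1}^2-\omega_s^2\ge(\theta\omega_s+\gamma)^2,\qquad\omega_d\le\gamma d\Lambda^{(d-1)/2}.
\]
Consider the potential
\[
V(x)=\max_S\Big(F_S(x)+\frac{\omega_{|S|}^2}{2\mu}\Big).
\]
It satisfies $F\le V\le F+\omega_d^2/(2\mu)$, so it suffices to prove $V(x_{t+1})\le V(x_t)$.

Among the sets attaining the maximum at $x_{t+1}$, let $S$ have the largest size, and put $s=|S|$. Let $y$ attain $F_S(x_{t+1})$, and fix $j\notin S$. The set $S\cup\{j\}$ gives a strictly smaller value, so \eqref{eq:b} yields
\[
|\partial_jF(y)|>\sqrt{\omega_{s+1}^2-\omega_s^2}\ge\theta\omega_s+\gamma .
\]
Comparison with the empty set gives $F(x_{t+1})-F_S(x_{t+1})\le\omega_s^2/(2\mu)$. By \eqref{eq:c} and smoothness,
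\[
|\partial_jF(x_t)-\partial_jF(y)|\le\theta\omega_s+L\rho .
\]
Hence $\partial_jF(x_t)$ has the sign of $\partial_jF(y)$, and its magnitude exceeds $\tau$. The hypothesis gives $\Delta_{t,j}\,\partial_jF(y)\le0$. Summing over $j\notin S$, we obtain $\langle\nabla F(y),\Delta_t\rangle\le0$. By \eqref{eq:a}, $F_S(x_t)\ge F_S(x_{t+1})$, and so $V(x_t)\ge V(x_{t+1})$.

\emph{Part 2.} Put $E=F(x_0)-F^*$, and suppose that $F(x_i)-F^*\le2E$ for all $i\le t$. Then $\|\nabla F(x_i)\|^2\le4LE$. The steps up to time $t$ satisfy part 1 with $\tau=0$ and $\rho=2\eta\sqrt{LE}$. Using $\chi\le2\Lambda$, we get
\[
F(x_{t+1})-F^*\le E\big(1+2\chi(L\eta)^2d^2\Lambda^{d-1}\big)\le E\big(1+4(L\eta)^2d^2\Lambda^d\big)\le2E .
\]
The claim follows by induction. \hfill$\square$

\section{Proof of Theorem~\ref{thm:attack}}\label{app:attack}
Let $d\ge272$. We give two instances and use whichever has the smaller threshold.

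\emph{The isotropic instance.} For the identity matrix of order $p=\lfloor(d-1)/2\rfloor\ge d/4$, Lemma~\ref{lem:ratchet} with $\gamma=1$ and $a_k=1/2$ gives reach $\sqrt d/4$. By Lemma~\ref{lem:diverge} and rescaling, the attack succeeds on $\frac L2\|x\|^2$ whenever $L\eta\ge144/\sqrt d$.

\emph{The coupled instance.} Let $\mu=1$ and $\chi>1$. Put $\nu=\chi^{1/4}-1$. Let $w$ be the least power of two with $w\ge\max\{2,32/\nu^2\}$, and put $q=\nu\sqrt{w/8}\ge2$. Let $H$ be a Hadamard matrix of order $w/2$. For $b\ge1$, let $J_b$ be the $b\times b$ matrix with ones on the superdiagonal and zeros elsewhere. Define
\[
Z=\frac{\nu}{\sqrt{2w}}\;J_b\otimes\begin{pmatrix}1&1\\-1&-1\end{pmatrix}\otimes H,\qquad U=(1+\nu)(I+Z),\qquad A_b=U^\top U .
\]
The middle factor has square zero and norm $2$. Hence $Z^2=0$, $\|Z\|\le\nu$ and $U^{-1}=(I-Z)/(1+\nu)$. The singular values of $U$ lie in $[1,(1+\nu)^2]$, so $I\preceq A_b\preceq\chi I$.

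The matrix $U$ is upper triangular with diagonal $1+\nu$. Divide its $p=wb$ coordinates into $b$ consecutive blocks of size $w$. A column in block $i\ge2$ has $w$ nonzero off-diagonal entries. They all lie in block $i-1$, and their absolute values sum to $2(1+\nu)q$. Thus \eqref{eq:amp} holds with $\gamma=1$ and
\[
a_k=\frac{q^{i-1}}{2(1+\nu)}\qquad\text{for $k$ in block $i$.}
\]
The last entry of the target $U^{-1}(a_pe_p)$ is $a_p/(1+\nu)$. By Lemma~\ref{lem:ratchet}, $A_b$ has reach
\begin{equation}\label{eq:reach}
K=\frac{q^{b-1}}{2\sqrt\chi}.
\end{equation}
If $d>2wb$, apply Lemma~\ref{lem:diverge} to the Hessian $A_b\oplus A_b\oplus I_{d-2wb}$. The attack succeeds whenever
\begin{equation}\label{eq:threshold}
L\eta\ge72\,\chi^{3/2}q^{1-b}.
\end{equation}
For $\chi=16$ we have $w=32$ and $q=2$, and $b=100$ gives the example in the introduction.

\emph{Comparison with $\Lambda$.} Note that $\Lambda=1+\nu^2(2+\nu)^2\le\chi$.
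\begin{itemize}
\item If $\nu\le4$, then $w\le64/\nu^2$ and $\ln\Lambda\le36\nu^2$, so $w\ln\Lambda\le2304$. Also $\chi\le625\le q^{10}$.
\item If $\nu>4$, then $w=2$, $q=\nu/2$ and $\chi\le(2.5q)^4\le q^{10}$, so $w\ln\Lambda\le20\ln q$.
\end{itemize}
In both cases $\chi\le q^{10}$ and $w\ln\Lambda\le3400\ln q$. Put $c_1=1/27200$.

If $d\ge136w$, take $b=\lfloor(d-1)/(2w)\rfloor\ge d/(4w)-1$. The right side of \eqref{eq:threshold} is then at most
\[
72q^{17-d/(4w)}\le72q^{-d/(8w)}\le72\Lambda^{-c_1d}.
\]
If $d<136w$, then $w>2$, so $\nu\le4$ and $c_1d\ln\Lambda\le12$. In this case, and also when $\chi=1$, the isotropic threshold is at most $9\le9e^{12}\Lambda^{-c_1d}$.

The smaller of the thresholds is therefore always at most
\[
\min\{144d^{-1/2},\ 9e^{12}\Lambda^{-c_1d}\}\le36e^6d^{-1/4}\Lambda^{-c_1d/2}.
\]
For $d$ above an absolute constant, this is at most $(d\Lambda^d)^{-c_1/2}$. The lower bound on $\lambda^*$ is Theorem~\ref{thm:safe}(2). \hfill$\square$

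\section{Proof of Theorem~\ref{thm:share}}\label{app:share}
Normalize $\mu=1$, so that $\eta\le1$. Use the coupled instance with the least $b$ satisfying \eqref{eq:threshold}. All implicit constants below depend only on $\chi$. We have $p=wb=O(\ln(2/\lambda))$, $a_p=O(1/\lambda)$ and $1/a_1=O(1)$.

A starting point with $\|u\|\le24\chi/\eta$ has $\|Uu\|_\infty=O(1/\lambda)$. By Lemma~\ref{lem:ratchet}, the target can be reached from it at cost at most
\[
T=(13\chi)^p\cdot O(1/\lambda)\le(2/\lambda)^{O(1)}.
\]
Choose $C$ so large that $C\ln(2/\lambda)\ge2p+1$ and $(2/\lambda)^C\ge(12\chi T)^2$ for all $\lambda\in(0,1]$. Lemma~\ref{lem:diverge}(2) then gives the first claim.

Now put $\lambda=2\max\{h,e^{-d}\}^{1/C}$. If $\lambda\le1$, the first claim shows that $\lambda^*\le\lambda$. Otherwise $\lambda^*\le2\le2\lambda$, because gradient descent on $\frac L2\|x\|^2$ diverges when $L\eta>2$. The lower bound follows from Proposition~\ref{prop:angle}(1) and Theorem~\ref{thm:safe}(2). \hfill$\square$

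\section{Proof of Theorem~\ref{thm:ls}}\label{app:ls}
Any two coordinates of a random Hessian are only weakly coupled. We therefore pass the displacement from one block to the next through a large shared set $P$ of coordinates. Subscripts on a matrix denote submatrices.

\begin{lemma}\label{lem:relay}
Let $I\preceq A\preceq\chi I$, and partition the coordinates into $P,B_1,\dots,B_b$ with $|B_i|=w$. Let $c_0\in(0,1]$ and $w\ge256\chi^3/c_0^2$. Suppose that for all $i<b$, $k\in B_{i+1}$ and nonzero $v\in\R^{B_i}$ there is $R\subseteq P$ with
\begin{equation}\label{eq:relay}
|A_{kR}A_{RR}^{-1}A_{RB_i}v|\ge c_0\|v\| .
\end{equation}
Then $A$ has reach $2^{b-1}$.
\end{lemma}
\begin{proof}
Call $u\in\R^S$ \emph{$S$-reachable} if it can be reached from every point by a $1$-path for the Hessian $A_{SS}$. Such points form a symmetric set. Lemma~\ref{lem:ratchet}, with target $0$ and $a_k=1/(2\sqrt\chi)$, shows that exact minimization over any set of coordinates can be carried out by a $1$-path. In particular, $0$ is $S$-reachable.

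Put $S_i=P\cup B_1\cup\dots\cup B_i$ and $f_i=2^{i-1}$. We prove the following by induction on $i$:
\begin{equation}\label{eq:hyp}
\text{for each }k\in B_i\text{, some $S_{i-1}$-reachable $o$ satisfies }1+|A_{kS_{i-1}}o|\ge f_i .
\end{equation}
For $i=1$, take $o=0$.

Assume \eqref{eq:hyp}, and write $S=S_{i-1}$, $B=B_i$ and $f=f_i$. Let $Q$ be the quadratic on $\R^{S_i}$ with Hessian $A_{S_iS_i}$. Let $\Sigma=A_{BB}-A_{BS}A_{SS}^{-1}A_{SB}$, which satisfies $I\preceq\Sigma\preceq\chi I$. In terms of the offset $o=u_S+A_{SS}^{-1}A_{SB}u_B$,
\[
Q=\tfrac12o^\top A_{SS}o+\tfrac12u_B^\top\Sigma u_B,\qquad\partial_kQ=(\Sigma u_B)_k+A_{kS}o\quad(k\in B).
\]

Any $(f/2)$-move of $u_B$ for the Hessian $\Sigma$ can be carried out by a $1$-path for $Q$. To see this, let the move have coordinate $k$ and direction $s$, and cut it into pieces of length at most $f/(2\chi)$. Before each piece, use \eqref{eq:hyp} and symmetry to set the offset so that $sA_{kS}o\le1-f$. The slope $s\,\partial_kQ$ is then at most $1-f/2$ before the piece, and at most $1$ after it.

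Apply Lemma~\ref{lem:ratchet} to $\Sigma$, with $\gamma=f/2$ and $z_k=a_k=f/(4\sqrt\chi)$ for all $k$. Afterwards set the offset to $0$. This gives an $S_i$-reachable point $u^{(1)}$ with
\[
\nabla_SQ(u^{(1)})=0,\qquad\|\nabla_BQ(u^{(1)})\|\ge\|z\|=\frac{f\sqrt w}{4\sqrt\chi}.
\]
In particular, $\|u^{(1)}\|\ge f\sqrt w/(4\chi^{3/2})\ge f$. For $i=b$ this proves the lemma.

For $i<b$, minimize over $B$ to reach $u^{(2)}=u^{(1)}+v$. Here $v$ is supported on $B$ and $\|v\|\ge f\sqrt w/(4\chi^{3/2})$. The gradient on $P$ is now $A_{PB}v$. Given $k\in B_{i+1}$, take $R$ from \eqref{eq:relay} and minimize over $R$. This reaches a point $u^{(3)}$ that differs from $u^{(2)}$ by $-A_{RR}^{-1}A_{RB}v$ on $R$. Thus $|A_{kS_i}(u^{(3)}-u^{(2)})|\ge c_0\|v\|$. Both points are $S_i$-reachable, and one of them satisfies
\[
|A_{kS_i}u|\ge\frac{c_0f\sqrt w}{8\chi^{3/2}}\ge2f .
\]
This is \eqref{eq:hyp} for $i+1$.
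\end{proof}

We use two standard probability bounds.
\begin{itemize}
\item For $k\le M$, the singular values of an $M\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt M$, except with probability at most $2e^{-t^2/2}$ \cite{ds}.
\item The mean of $M$ i.i.d.\ variables of bounded sub-exponential norm is within any fixed $\epsilon>0$ of its expectation, except with probability $2e^{-\Omega(M)}$ (Bernstein's inequality \cite{vershynin}).
\end{itemize}
Below, \emph{likely} means with failure probability $e^{-\Omega(d)}$ for large $d$. Constants may depend on $\Gamma$.

\emph{Spectrum.} By rotation invariance, the Hessian of \eqref{eq:ls} has the law of $W\oplus\frac{N+1}N$. Here $W=X^\top X/N$, and $X$ is an $N\times(d-1)$ standard Gaussian matrix. Since $N\ge2d$, it is likely that $\frac1{16}I\preceq W\preceq4I$. Theorem~\ref{thm:safe}(2) with $\chi=64$ then gives the boundedness claim. For the divergence claim, translate the minimizer to $0$, multiply the loss by $16$, and put $A=16W$.

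\emph{Partition.} Set
\[
\alpha=\min\{10^{-4},1/(8\Gamma)\},\qquad c_0=\alpha/16,\qquad w=\lceil256\cdot64^3/c_0^2\rceil .
\]
Split the $d-1$ feature coordinates into nearly equal halves $\cI_1,\cI_2$. Partition each half into $P,B_1,\dots,B_b$ with $|B_i|=w$ and $\alpha N/2\le|P|\le\alpha N$. For large $d$ this is possible, and $b\ge d/(4w)$. We check \eqref{eq:relay} for each half.

It is likely that the singular values of the column submatrix $X_P/\sqrt N$ lie in $[0.98,1.02]$. In that case $\|W_{RR}^{-1}-I\|\le0.05$ for every nonempty $R\subseteq P$.

Fix $B=B_i$ and $k\in B_{i+1}$, and condition on the columns outside $P$. Let $E$ be the span of the columns $X_k$ and $X_B$, which has dimension $w+1$ almost surely. Put $\phi=X_P^\top X_k/\|X_k\|$, and put $\psi(\zeta)=X_P^\top\zeta$ for unit vectors $\zeta\in E$. It is likely that $X_P^\top$ has norm at most $1.1\sqrt{|P|}$ on $E$.

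For fixed $\zeta$, the pairs $(\phi_j,\psi_j(\zeta))$ are i.i.d.\ centered Gaussian pairs with unit variances and some correlation $\varrho$. Hence
\[
\mathbb E|\phi_j\psi_j(\zeta)|=\tfrac2\pi\big(\sqrt{1-\varrho^2}+\varrho\arcsin\varrho\big)\ge\tfrac2\pi .
\]
By Bernstein's inequality, it is likely that $\sum_j|\phi_j\psi_j(\zeta)|\ge0.6|P|$ at every point of a $0.01$-net of the unit sphere of $E$. Such a net has constant size. Passing from the net to the whole sphere loses at most $0.0121|P|$, so the sum is at least $|P|/2$ for every unit $\zeta\in E$. A union bound covers the at most $d$ pairs $(B,k)$.

\emph{Choice of $R$.} Assume all these events. Given $v\ne0$, take $\zeta=X_Bv/\|X_Bv\|$ and $\psi=\psi(\zeta)$. One of the sets $\{j:\phi_j\psi_j>0\}$ and $\{j:\phi_j\psi_j<0\}$, which we call $R$, satisfies $|\phi_R^\top\psi_R|\ge|P|/4$. Therefore
\[
|\phi_R^\top W_{RR}^{-1}\psi_R|\ge|P|/4-0.05\cdot1.21|P|\ge|P|/8 .
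\]
Since $\|X_k\|\ge\sqrt N/4$ and $\|X_Bv\|\ge\sqrt N\|v\|/4$,
\[
|A_{kR}A_{RR}^{-1}A_{RB}v|=\frac{16\|X_k\|\,\|X_Bv\|}{N^2}\,|\phi_R^\top W_{RR}^{-1}\psi_R|\ge\frac{|P|}{8N}\|v\|\ge c_0\|v\| .
\]
By Lemma~\ref{lem:relay}, both halves have reach $2^{d/(4w)-1}$. Lemma~\ref{lem:diverge}(1), with the intercept as $\cJ$, completes the proof. \hfill$\square$

\section{Proof of Corollary~\ref{cor:sg}}\label{app:sg}
Let $F_0$ be the quadratic from Theorem~\ref{thm:attack}, which is minimized at $0$. Let $(x_t,g_t)$ be a divergent trajectory given by Lemma~\ref{lem:diverge}. Then $G_t=\|\nabla F_0(x_t)\|$ is bounded away from zero. Positive multiples of a trajectory are again trajectories, so we may assume that $G_t\ge\kappa$ for all $t$.

Add $D=999d$ coordinates $z$, and put $F(x,z)=F_0(x)+\frac\mu2\|z\|^2$. Give half of the benign clients the loss $F+\kappa\langle\mathbf 1,z\rangle/\sqrt D$, and give the other half $F-\kappa\langle\mathbf 1,z\rangle/\sqrt D$. Give the Byzantine clients the loss $F$. The average loss is $F$, and every local gradient is within $\kappa$ of $\nabla F$.

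Start at $(x_0,0)$. Suppose that the current point is $(x_t,0)$. All Byzantine clients send $(g_t,0)$, which is verified for $F$.

At least $99\%$ of the $100d$ sampled coordinates belong to $z$. On these coordinates, the three groups of clients send entries that are all positive, all negative and all zero, respectively. Their feature triples are constant within each group, and lie within $0.01\sqrt2$ of three different vertices of the probability simplex. The triples are thus more than $1$ apart, and Mean-Shift returns the three groups as its clusters. The Byzantine cluster is the largest, because $m>(n-m)/2$.

The benign clients form a majority, so the median norm is $M=\sqrt{G_t^2+\kappa^2}$. Since $G_t/M\in[1/\sqrt2,1]$, the Byzantine messages pass the norm filter and are not clipped. SignGuard outputs $(g_t,0)$, and the next point is $(x_{t+1},0)$. By induction, training follows the divergent trajectory. \hfill$\square$

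\end{document}
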